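\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\def\P{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}_n}
\newcommand{\indi}{\mathds{1}}
\newcommand{\teams}{\mathscr{A}}
\newcommand{\ccc}{\mathscr{C}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem*{defi}{Definition}
\newtheorem{myth}{Theorem}
\newtheorem{myprop}[myth]{Proposition}
\newtheorem{mycor}[myth]{Corollary}
\newtheorem{mylem}[myth]{Lemma}

\title{A Dichotomy for Modular Learning,\\ and the Optimality of One-Sided Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective classifiers, like many learned systems, consist of modules that are trained one or a few at a time. We determine which guarantees survive this decoupling. For every finite architecture, every finite list of losses, and every specification of which modules may be trained together, we prove a dichotomy. If a finite-dimensional independence condition holds, a convex relaxation attains the guarantee with a number of ERM calls that does not depend on the VC dimension $d$. Otherwise, every black-box training scheme must exchange $2^{\Omega(d)}$ bits, however much data and computation it has. Every attainable guarantee is also attained by post-processing a single multicalibrated predictor. For selective classification at high accuracy, the condition amounts to the existence of one-sided certificates, so a form of one-sided prediction achieves the best rejection factor in every formulation. Three standard formulations that are equivalent under joint training then separate: with $K$ classes, decoupling multiplies the rejection rate by $1$, $2$ and $K-1$ respectively.
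\end{abstract}

\section{Introduction}

In selective classification (SC) a classifier may reject a query instead of labelling it \cite{Cho70}. The aim is to reach a small target error while rejecting as little as possible. A selective classifier is usually assembled from parts: a gate and a predictor, one confidence set per class, or one decision set per class. Gangrade, Kag and Saligrama \cite{GKS21} showed that these three formulations are equivalent, and identified the coupling between the parts as the main obstacle to training. They relaxed the last formulation into separate one-sided prediction problems, at a cost of at most $2\varepsilon$ in coverage at target error $\varepsilon$. They also observed that elaborate gating methods barely improve on thresholding a standard classifier's confidence.

This raises a general question. Suppose that we can optimise each part of a system, or each of certain groups of parts, but not all parts at once. How close can we come to the jointly optimal system? Alternating minimisation, boosting, surrogate losses and post-hoc thresholding are all candidate methods, and an analysis of one does not say whether another does better.

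\noindent\textbf{Our Contributions.} We answer this question for all finite architectures. In our model each group of modules, called a \emph{team}, knows its own model classes and may compute anything about them. Teams may overlap, and they coordinate through messages. Theorem~\ref{thm:main} shows that, at fixed accuracy, a guarantee relative to the jointly optimal system needs either $O(d)$ or $2^{\Omega(d)}$ bits of coordination. A finite-dimensional condition decides which. A single convex relaxation attains every guarantee of the first kind. The lower bound holds for arbitrary interactive, randomised and improper learners.

For SC we solve this condition. In every formulation, the optimal inflation of the rejection rate at high accuracy is the value of a linear program, whose solutions are one-sided predictors (Theorem~\ref{thm:sc}). We call this value the \emph{price} of the formulation. It can be approached with $\widetilde O(d/\varepsilon)$ samples. The prices of disjoint decision sets, gating and confidence sets are $1$, $2$ and $K-1$. Training confidence sets $r$ at a time, for odd $r$, lowers the last to $K/r^2+O(1)$.

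Finally, thresholding one multicalibrated predictor attains the price at all error levels at once (Proposition~\ref{prop:posthoc}). So no efficient modular scheme has a better worst-case rejection factor than a suitably calibrated post-hoc one.

\subsection{Related Work}

\textbf{Decoupled SC.} Gating has been approached through surrogate losses \cite{CDM16,MMZ24} and alternating minimisation \cite{NS17}, and class-wise decoupling appears in \cite{KKM12,GKS21,CCZS21}. Charusaie et al.\ \cite{CMSS22} bound the gap between joint training and one particular two-stage procedure. Okoroafor \cite{Oko26} shows that separate ERM oracles for two classes cannot efficiently implement a joint oracle unless $\mathrm{P}=\mathrm{NP}$, and notes that this does not exclude learners that avoid the joint problem. Our lower bound concerns learners and is unconditional, but it is black-box.

\textbf{Convex relaxations and multicalibration.} Polynomial approximation suffices for agnostic learning \cite{KKMS08}, and Kanade and Thaler \cite{KT14} showed that one-sided approximation suffices for reliable learning. Our certificates adapt the latter idea. Under Gaussian marginals, polynomial regression is known to be essentially optimal among statistical query algorithms \cite{DKPZ21}. Multicalibrated predictors \cite{HKRR18} compete with linear combinations of base hypotheses under convex losses \cite{GKRSW22}, and Collina et al.\ \cite{CGG25} give related guarantees for two collaborating parties. Our upper bounds build on these ideas. What is new is the exact description of their reach, and the proof that no modular method goes further.

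\textbf{Dichotomies.} The form of Theorem~\ref{thm:main} is inspired by constraint satisfaction, where one relaxation is optimal for a whole family of problems under the Unique Games Conjecture \cite{Rag08,EVW13}, and where distributions with matching marginals govern sketching \cite{CGSV21}. Our lower bound rests on multiparty set disjointness \cite{Gro09,She14}. A hybrid argument extends it to arbitrary overlapping teams.

\section{Formulation and Results}\label{sec:form}

\noindent\textbf{Notation.} We observe $n$ i.i.d.\ points $(X_j,Y_j)$ from an unknown law $\P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is infinite and $\mathcal Y$ is finite. The empirical mean is $\En$, and $\Delta(\mathcal S)$ is the set of laws on $\mathcal S$. Inequalities between vectors hold coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We make the usual measurability assumptions.

\subsection{Formulation of Modular Learning}

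There are $m$ \emph{modules}. Module $i$ has a class $\ccc_i$ of maps from $\mathcal X$ to a finite set $\mathcal V_i$. For each $i$ and $v\in\mathcal V_i$, the sets $\{c_i=v\}$, $c_i\in\ccc_i$, have VC dimension at most $d$, where $d\ge1$. A \emph{system} is a tuple $c=(c_1,\dots,c_m)$. It is \emph{admissible} if $c(X)\in\Omega$ almost surely, where the fixed nonempty set $\Omega\subseteq\prod_i\mathcal V_i$ expresses constraints such as disjointness.

The \emph{teams} form a family $\teams$ of subsets of $[1:m]$ that contains all singletons and is closed under taking subsets. We write $v_A=(v_i)_{i\in A}$, and similarly $c_A$ and $\mathcal V_A$. We refer to $(\mathcal Y,(\mathcal V_i),\Omega,\teams)$ as the \emph{architecture}.

A \emph{modular learner} is a randomised protocol in which the teams write on a shared blackboard. The sample and a query $X$ are public. Team $A$ knows the classes $\ccc_i$ for $i\in A$, and no others. The protocol ends with an action $\hat Y$ from a finite set. It must work for all $\P$ and all classes of dimension at most $d$, and its cost is the largest number of bits written.

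Our algorithms need only \emph{oracle calls}. Given costs $z_j:\mathcal V_A\to\mathbb R$, team $A$ finds a $c_A$ minimising $\sum_j z_j(c_A(X_j))$, and announces its values on the sample and the query. A call costs $O(n)$ bits.

A \emph{guarantee} is a pair of $\mathbb R^J$-valued losses: $\ell(\hat y,y)$ for the learner, and $L(v,y)$, $v\in\Omega$, for the system. Given a target $\mathbf t\in\mathbb R^J$, the learner \emph{meets the guarantee with slack $\nu$} if
\[
\E L(c(X),Y)\le\mathbf t\ \text{ for some admissible }c
\quad\Longrightarrow\quad
\E\,\ell(\hat Y,Y)\le\mathbf t+\nu\mathbf 1 .
\]
Approximation factors and additive allowances are written into $L$. Taking $J>1$ covers constrained problems such as SC.

\subsubsection{Design choices}

\emph{Access to the classes.} We charge only for communication. The lower bounds therefore apply whether the teams use ERM, gradients, posterior sampling or exhaustive search. They concern schemes that work for all classes, and do not assert that a particular known class is hard.

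\emph{Form of the output.} Learners may be randomised and improper. Our algorithms use both freedoms.

\subsection{The Dichotomy}

The only obstruction is a joint behaviour of the modules that no team can relate to the label.

\begin{defi}
A law of $(V,Y)$ on $\Omega\times\mathcal Y$ is \emph{uninformative} if $V_A$ is independent of $Y$ for every $A\in\teams$. A guarantee is \emph{sound} if, for every uninformative law, some random action $\hat Y$ independent of $Y$ satisfies $\E\,\ell(\hat Y,Y)\le\E L(V,Y)$.
\end{defi}

\emph{Example.} Let the label $Y$ and a prediction $\pi$ be independent and uniform on $\{1,2\}$, and let a gate $\gamma$ accept exactly when $\pi=Y$. Each of $\gamma$ and $\pi$ is independent of $Y$. The pair never errs and rejects half of the time. An action independent of $Y$ that never errs must always reject.

\begin{myth}\label{thm:main}
Fix an architecture and a guarantee. Implicit constants depend only on these.
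\begin{enumerate}[label=(\alph*),nosep]
\item If the guarantee is sound, then for all $\nu,\delta\in(0,1/2)$ there is a learner that uses $O\big((d+\log\frac1{\nu\delta})/\nu^2\big)$ samples and $O(\nu^{-J-1})$ oracle calls, and meets it with slack $\nu$ with probability at least $1-\delta$ over the sample.
\item If it is not sound, then there is a $\nu>0$ such that every modular learner that meets it with slack $\nu$ writes $2^{\Omega(d)}$ bits, whatever its sample size. If the teams are singletons, it writes $\Omega(2^d)$ bits.
\end{enumerate}
\end{myth}

The losses are bounded, so (a) with $\delta=\nu$ also gives slack $O(\nu)$ in expectation. At fixed accuracy the cost is therefore either $O(d)$ or $2^{\Omega(d)}$. The learner for (a) is described in \S\ref{sec:method} and analysed in \S\ref{appx:upper}. Part (b), proved in \S\ref{appx:lower}, hides one good system among exponentially many partial copies, each independent of the labels.

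As a first illustration, the theorem gives approximation by polynomials an exact meaning in learning.

\begin{mycor}\label{cor:degree}
Let $g:\{0,1\}^m\to\{0,1\}$, and let the teams be all sets of size at most $r$. For binary classification, the guarantee `error at most that of the best $g(c_1,\dots,c_m)$, plus $\beta$' is sound if and only if $\beta\ge\min_{\deg p\le r}\|g-p\|_\infty$.
\end{mycor}

\subsection{One-sided Prediction is Optimal}\label{sec:osp}

Now let $\mathcal Y=[1:K]$ with $K\ge2$, and let the actions be the labels and the rejection $\bot$. The two losses are $\err(\hat y,y)=\indi\{\hat y\notin\{y,\bot\}\}$ and $\rej(\hat y)=\indi\{\hat y=\bot\}$. A \emph{formulation} of SC is an architecture with a decoder $g:\Omega\to[1:K]\cup\{\bot\}$, so that the system $c$ acts as $g(c(x))$. Let $\rho(\varepsilon)$ be the infimum of the rejection rates of admissible systems with error at most $\varepsilon$. We assume that such systems exist.

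A function on $\Omega$ is \emph{additive} if it has the form $\sum_{A\in\teams}s_A(v_A)$.

\begin{defi}
A \emph{one-sided certificate of value $\kappa\ge1$} is a family of additive functions $s_{k,k'}$, one for each ordered pair of distinct labels, such that
\[
s_{k,k'}\ge1\text{ on }\{g=k\},\qquad s_{k,k'}\le0\text{ on }\{g=k'\},\qquad 1-\kappa\le s_{k,k'}\le0\text{ on }\{g=\bot\}.
\]
It is \emph{clean} if $s_{k,k'}=s_k$ does not depend on $k'$, and $s_k=\indi\{g=k\}$ wherever $g\ne\bot$. The \emph{price} $\kappa^*$ of the formulation is the least value of a certificate, or $\infty$ if there is none.
\end{defi}

Read $s_{k,k'}>0$ as evidence for $k$ against $k'$. This evidence is one-sided: it never appears on a point with label $k'$ unless the system itself errs there.

\begin{myth}\label{thm:sc}
Fix a formulation and $\kappa\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose there is a certificate of value $\kappa$. Then there is a $B\ge1$, with $B=1$ if the certificate is clean, such that the guarantee $\ell=(\err,\rej)$, $L=(B\,\err(g(v),y),\kappa\,\rej(g(v)))$ is sound. Further, for $\varepsilon,\eta,\delta\in(0,1)$, there is a learner using $\widetilde O((d+\log\frac1\delta)/\varepsilon)$ samples and $\poly(1/\varepsilon)$ oracle calls that, with probability at least $1-\delta$, attains
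\[
\text{error}\le(1+\eta)B\varepsilon,\qquad \text{rejection rate}\le(1+\eta)\kappa\,\rho(\varepsilon).
\]
The hidden factors are polynomial in $1/\eta$, $K$, $\sum_A|\mathcal V_A|$ and the certificate's largest coefficient.
\item Suppose there is no certificate of value $\kappa$. Then for every $\rho\in(0,1/\kappa)$ there is a $\nu>0$ with the following property. If a modular learner has expected error at most $\nu$ and expected rejection rate at most $\kappa\rho$ whenever some error-free admissible system has rejection rate at most $\rho$, then it writes $2^{\Omega(d)}$ bits.
\end{enumerate}
\end{myth}

Thus one-sided prediction approaches the factor $\kappa^*$. At small target errors no efficient modular scheme achieves a smaller one, even if it may inflate the error by an arbitrary constant.

\subsection{Inequivalence of SC Formulations}

The three formulations of \cite[\S2.3]{GKS21} are as follows.

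\emph{Disjoint sets}: $v\in\{0,1\}^K$ has at most one nonzero entry. The decoder returns its index, and rejects if there is none.

\emph{Gating}: $v=(\gamma,\pi)\in\{0,1\}\times[1:K]$. The decoder returns $\pi$ if $\gamma=1$, and rejects otherwise.

\emph{Confidence sets}: $v\in\{0,1\}^K$ is nonzero. The decoder returns $k$ if $v_k$ is the only nonzero entry, and rejects otherwise.

\begin{myprop}\label{prop:three}
With singleton teams the prices are as below, and the listed clean certificates attain them.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
Formulation & Certificate $s_k$ & Price\\
\midrule
Disjoint sets & $v_k$ & $1$\\
Gating & $\gamma+\indi\{\pi=k\}-1$ & $2$\\
Confidence sets & $1-\sum_{i\ne k}v_i$ & $K-1$\\
\bottomrule
\end{tabular}
\end{center}
For confidence sets with $K\ge3$, and all teams of size at most $r$ with $r$ odd,
\[
\frac{K-1}{r^2}-1\le\kappa^*\le\frac{K-2}{r^2}+1,
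\]
and the upper bound has a clean certificate.
\end{myprop}

Disjoint sets are thus the only one of the three formulations that decouples without loss for every $K$. Confidence sets reach a constant price only when order $\sqrt K$ of them are trained together.

The error criterion matters here. Suppose that confidence sets are charged for every miss $\{v_Y=0\}$, as in conformal prediction, including misses on rejected points. Then factor $1$ is sound. Indeed, given an uninformative law, decode a copy $V'$ of $V$ that is independent of $Y$. This has the same rejection rate, and its error is at most $\P(V'_Y=0)=\P(V_Y=0)$. The gap between $1$ and $K-1$ gives a quantitative form to the distinction between SC and conformal prediction drawn in \cite[Appx.~D]{GKS21}.

\subsection{Post-hoc Thresholding}

A finite-valued statistic $R=R(X)$ is \emph{$\tau$-multicalibrated} if, for every team $A$ and every $c_A$,
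\[
\sum_{r,y}\P(R=r,Y=y)\sum_{v_A}\big|\P(c_A(X)=v_A\mid R=r,Y=y)-\P(c_A(X)=v_A\mid R=r)\big|\le\tau .
\]
This is the covariance form of multicalibration, which can be obtained from the team oracles by boosting \cite{HKRR18,GKRSW22}. It does not involve $\Omega$, the decoder or the losses.

\begin{myprop}\label{prop:posthoc}
Let $R$ be $\tau$-multicalibrated. For every sound guarantee and every admissible $c$, some randomised function $\hat Y$ of $R$ satisfies $\E\,\ell(\hat Y,Y)\le\E L(c(X),Y)+O(\tau)\mathbf 1$.
\end{myprop}

Among selective classifiers based on $R$, the least error at any rejection rate is obtained by predicting the likeliest label and thresholding $\max_k\P(Y=k\mid R)$, with random tie-breaking \cite{Cho70}. Hence, for every formulation of finite price and every $\varepsilon$, some threshold has error at most $B\varepsilon+O(\tau)$ and rejection rate at most $\kappa^*\rho(\varepsilon)+O(\tau)$. The rejection regions of these thresholds are nested.

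\section{Method}\label{sec:method}

We describe the learner of Theorem~\ref{thm:main}(a). After a common affine rescaling, $\ell$ and $L$ take values in $[0,1]^J$, and we may take $\mathbf t\in[0,1]^J$.

\noindent\textbf{Relaxed losses.} Let $\phi(v)\in\mathbb R^D$ concatenate the one-hot encodings of $v_A$ over the nonempty teams. For a law $q$, the vector $\phi(q)=\E_q\phi(V)$ lists its team marginals. It lies in the product of simplices $\mathcal D=\prod_A\Delta(\mathcal V_A)$, whose diameter is at most $\sqrt{2D}$. A \emph{mixture} is a map $u:\mathcal X\to\mathcal D$ whose block $u_A(x)$ is the law of $c_A(x)$, for some finitely supported distribution over $c_A$ chosen by team $A$. Overlapping teams need not agree.

Hoffman's error bound for linear systems \cite{Hof52} gives a constant $H$, depending only on the architecture, with the following property. For $q\in\Delta(\Omega)$ and $\bar u\in\phi(\Delta(\Omega))$, there is a $\tilde q\in\Delta(\Omega)$ with
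\begin{equation}\label{eq:hoffman}
\phi(\tilde q)=\bar u,\qquad\|\tilde q-q\|_1\le H\|\phi(q)-\bar u\| .
\end{equation}
For weights $w\in\Delta([1:J])$, define
\begin{equation}\label{eq:surrogate}
\Psi_w(u,y)=\min_{q\in\Delta(\Omega)}\big\{\E_q\langle w,L(V,y)\rangle+H\|\phi(q)-u\|\big\}.
\end{equation}
This is convex and $H$-Lipschitz in $u\in\mathbb R^D$, and $\Psi_w(\phi(v),y)\le\langle w,L(v,y)\rangle$ for $v\in\Omega$.

\noindent\textbf{Optimisation.} We minimise a convex $H$-Lipschitz loss $\Psi$ by dual decomposition. Each sample point carries a cost vector $z_j\in\mathbb R^D$, initially zero. Each of $T$ rounds does the following.
\begin{itemize}[nosep]
\item Every team calls its oracle with its own blocks of the $z_j$. The answers form a mixture $u^{(l)}$, where $l$ is the round.
\item For each $j$, find $u'_j\in\mathcal D$ minimising $\Psi(u',Y_j)-\langle z_j,u'\rangle$.
\item Add $\frac{H}{\sqrt{2DT}}(u^{(l)}(X_j)-u'_j)$ to $z_j$, and project onto the ball of radius $H$.
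\end{itemize}
The output is the average $\hat u$ of the $u^{(l)}$.

\noindent\textbf{Rounding.} At a query $x$, draw $\hat Y$ from a law that satisfies
\begin{equation}\label{eq:round}
\E\langle w,\ell(\hat Y,y)\rangle\le\Psi_w(\hat u(x),y)\quad\text{for every }y .
\end{equation}
This is a linear program. Soundness is what makes it feasible.

\noindent\textbf{Model Selection.} Repeat the above for each $w$ in a $\nu$-net of the simplex in the $\ell_1$ norm. Use a validation sample to estimate the loss vectors of the resulting rules. Return the convex combination of the rules that minimises the largest estimated excess over $\mathbf t$.

\section{Conclusion}

An efficient modular learner can promise a guarantee exactly when the guarantee holds on laws in which no team is informative about the label. For SC at high accuracy this singles out one-sided prediction, and it separates formulations that joint training treats as the same. Our lower bounds are black-box, and for overlapping teams the constant in $2^{\Omega(d)}$ decays exponentially in $m$. We leave open whether the same barrier holds, under standard complexity assumptions, for explicit classes that each have an efficient agnostic learner.

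\clearpage
\appendix
\begin{center}{\Large\textbf{Appendices}}\end{center}

\section{Appendix to \S\ref{sec:method}}\label{appx:upper}

We abbreviate $\Psi(u(X),Y)$ to $\Psi(u)$, and $\Psi(\phi(c(X)),Y)$ to $\Psi(c)$.

\subsection{Proof of Theorem \ref{thm:main}(a)}

We use two lemmas.

\begin{mylem}\label{lem:opt}
If $\Psi(\cdot,y)$ is convex and $H$-Lipschitz on $\mathbb R^D$, then the output of $T$ rounds satisfies $\En\Psi(\hat u)\le\En\Psi(c)+H\sqrt{2D/T}$ for every system $c$.
\end{mylem}

\begin{mylem}\label{lem:round}
If the guarantee is sound, then \eqref{eq:round} is feasible for every $w$ and every value of $\hat u(x)\in\mathcal D$.
\end{mylem}

Each coordinate of a mixture is an average of indicators of sets $\{c_A=v_A\}$. These sets are intersections of at most $m$ sets from classes of dimension $d$, so they have VC dimension $O(d)$ and Rademacher complexity $O(\sqrt{d/n})$ \cite{BBL05}. Taking convex hulls does not change the latter. The vector contraction inequality \cite{Mau16} bounds the Rademacher complexity of an $H$-Lipschitz function of the coordinates by $\sqrt2H$ times the sum of theirs. The net has $O(\nu^{1-J})$ points. By McDiarmid's inequality and a union bound, the stated sample size gives $|\E\Psi_w(u)-\En\Psi_w(u)|\le\nu$ for all mixtures $u$ and all $w$ in the net, with probability at least $1-\delta/2$.

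Let $c$ be admissible with $\E L\le\mathbf t$, and let $\mathbf r_w$ be the expected loss vector of the rule trained with $w$. With $T=O(\nu^{-2})$, the two lemmas give
\[
\langle w,\mathbf r_w\rangle\le\E\Psi_w(\hat u)\le\E\Psi_w(c)+3\nu\le\langle w,\mathbf t\rangle+3\nu .
\]
So for every $w'$ in the simplex, some rule has $\langle w',\mathbf r_w-\mathbf t\rangle\le4\nu$. By the minimax theorem, some convex combination of the rules has loss at most $\mathbf t+4\nu\mathbf 1$. With probability $1-\delta/2$, validation estimates every $\mathbf r_w$ to within $\nu$ in each coordinate. The selected combination then has loss at most $\mathbf t+6\nu\mathbf 1$. Rescaling $\nu$ completes the proof.\qed

\begin{proof}[Proof of Lemma \ref{lem:opt}]
Let $\psi_j(z)=\min_{u'\in\mathcal D}\{\Psi(u',Y_j)-\langle z,u'\rangle\}$ and $G_{j,l}(z)=\psi_j(z)+\langle z,u^{(l)}(X_j)\rangle$. The function $G_{j,l}$ is concave. The update is projected ascent along a supergradient of norm at most $\sqrt{2D}$. Writing $z_j^{(l)}$ for the iterates, the regret bound for online gradient ascent \cite{Zin03} gives
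\[
\frac1T\sum_l G_{j,l}(z_j^{(l)})+H\sqrt{2D/T}\ \ge\ \max_{\|z\|\le H}\{\psi_j(z)+\langle z,\hat u(X_j)\rangle\}\ \ge\ \Psi(\hat u(X_j),Y_j).
\]
For the last step, take $z$ to be a subgradient of $\Psi(\cdot,Y_j)$ at $\hat u(X_j)$. On the other hand, the oracles minimise block by block, so in every round
\[
\sum_jG_{j,l}(z_j^{(l)})\le\sum_j\big\{\psi_j(z_j^{(l)})+\langle z_j^{(l)},\phi(c(X_j))\rangle\big\}\le n\,\En\Psi(c).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $u=\hat u(x)$, and let $\bar u$ be its Euclidean projection onto the convex set $\phi(\Delta(\Omega))$. For each $y$, let $q^y$ attain the minimum in \eqref{eq:surrogate}. Then $\|\phi(q^y)-\bar u\|\le\|\phi(q^y)-u\|$. So \eqref{eq:hoffman} gives laws $\tilde q^y$ with
\[
\phi(\tilde q^y)=\bar u,\qquad \E_{\tilde q^y}\langle w,L(V,y)\rangle\le\Psi_w(u,y).
\]
Take any $p\in\Delta(\mathcal Y)$, and draw $Y\sim p$ and then $V\sim\tilde q^Y$. The team marginals do not depend on $Y$, so this law is uninformative. By soundness, some action $\hat y$ has $\E_p[\langle w,\ell(\hat y,Y)\rangle-\Psi_w(u,Y)]\le0$. Since $p$ was arbitrary, the minimax theorem gives one random action that works for all $y$.
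\end{proof}

\section{Proof of the Lower Bound}\label{appx:lower}

We prove a slightly more general statement, which is also used for Theorem~\ref{thm:sc}(b).

\begin{mylem}\label{lem:plant}
Let $Q$ be a law of $(Z,V,Y)$, where $Z$ takes values in a finite set $\mathcal Z$, and $(V,Y)$ is uninformative given each value of $Z$. Let $\mathbf t\ge\E_QL(V,Y)$, with strict inequality in each coordinate in which $L$ is not $Q$-a.s.\ constant. Let $\lambda(\hat y,y)$ be a real loss, let $\lambda^*=\min_f\E_Q\lambda(f(Z),Y)$, and let $\beta>0$. Suppose that a modular learner has $\E\lambda(\hat Y,Y)\le\lambda^*-\beta$ whenever some admissible system has $\E L\le\mathbf t$. Then it writes $2^{\Omega(d)}$ bits, and $\Omega(2^d)$ bits if the teams are singletons.
\end{mylem}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take an uninformative law $Q$ that violates soundness, with $Z$ constant. The loss vectors of random actions independent of $Y$ form a compact convex set, which is disjoint from $\E_QL-\mathbb R_+^J$. Strict separation gives $w\in\Delta([1:J])$ and $\beta>0$ such that $\lambda=\langle w,\ell\rangle$ has $\lambda^*\ge\langle w,\E_QL\rangle+3\beta$. Take $\mathbf t=\E_QL+\beta\mathbf 1$ and $\nu=\beta$, and apply Lemma~\ref{lem:plant}.
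\end{proof}

\subsection{Proof of Lemma \ref{lem:plant}}

We reduce from the following problem. The input is a list $S_1,\dots,S_N$ of subsets of $[1:m]$, and team $A$ sees $(S_j\cap A)_{j\le N}$. A list is \emph{positive} if some $S_j=[1:m]$, and \emph{negative} if every $S_j\in\teams$.

\begin{mylem}\label{lem:list}
Fix $m$ and $\teams$. A public-coin protocol that accepts positive lists and rejects negative lists, each with probability at least $2/3$, writes $N^{\Omega(1)}$ bits. If the teams are singletons, it writes $\Omega(N)$ bits.
\end{mylem}

Let the learner use $n$ samples and $C$ bits, and let $N=2^d-1$. Identify $\mathcal Z\times[1:M]$ with a subset of $\mathcal X$, where $M$ will be large. Using public coins, do the following independently for each point $x=(z,a)$. Draw a label $y(x)$ from $Q(\cdot\mid Z=z)$. Then draw $v^1(x),\dots,v^N(x)$ independently from $Q(\cdot\mid Z=z,Y=y(x))$. Extend these maps by constants to the rest of $\mathcal X$.

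Under $\P$, let $z$ have law $Q_Z$, let $a$ be uniform, and let the label be $y(x)$. Let $\ccc_i$ consist of one fixed constant map and the maps $v^j_i$ with $i\in S_j$. Each class has at most $2^d$ members, and so has dimension at most $d$. Team $A$ can construct its classes from its view of the list. The teams publicly draw a sample and a query, run the learner, and evaluate $\lambda$ on its action. The simulated learner is given only its usual inputs.

\emph{Positive lists.} If $S_j=[1:m]$, then $v^j$ is an admissible system. By the law of large numbers, it has $\E L\le\mathbf t$ with probability $1-o(1)$ as $M\to\infty$. So the expected value of $\lambda$ is at most $\lambda^*-\beta+o(1)$.

\emph{Negative lists.} Given all the labels, the variables $v^j_{S_j}(x)$ are independent over $j$ and $x$. Their laws do not depend on the labels, because $S_j\in\teams$. So the classes are jointly independent of the labels. With probability at least $1-n/M$ the query is not in the sample. Its label then has law $Q(\cdot\mid Z=z)$ given all the learner's inputs. So the expected value of $\lambda$ is at least $\lambda^*-o(1)$.

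For large $M$ the two cases are separated by $\beta/2$. Averaging $O(\beta^{-2})$ independent runs distinguishes them with $O(C/\beta^2)$ bits, and Lemma~\ref{lem:list} completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:list}}

Suppose first that the teams are singletons. Then the problem contains that of distinguishing $m$ pairwise disjoint subsets of $[1:N]$ from $m$ subsets with a unique common element, where each player holds one set. This needs $\Omega(N/m)$ bits \cite{Gro09}.

In general we may assume $[1:m]\notin\teams$, since otherwise some list is both positive and negative and no protocol exists. We use number-on-the-forehead disjointness. Here $k$ players must decide whether $k$ subsets of $[1:n']$ have a common element, and each player sees every set but her own. For fixed $k\ge2$, this needs $\Omega(\sqrt{n'})$ bits of randomised communication \cite{She14}. We need only the consequence that $\Omega(n'^{1/4})$ bits are required under the promise of at most one common element. (Subsampling the universe at each dyadic rate reduces the general problem to this one, at a polylogarithmic cost.)

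The difficulty is that a disjoint instance may place an element in any $k-1$ of the sets, whereas a negative list may contain only members of $\teams$. We therefore introduce the other subsets one at a time, hiding each behind a random number of smaller ones.

Suppose that a protocol writes $C\ge1$ bits. Order the nonempty subsets of $[1:m]$ as $T_1,\dots,T_s$, with the members of $\teams$ first and the others by increasing size. Thus $T_s=[1:m]$. For a large constant $c_0=c_0(m)$, set
\[
N_m=1,\qquad N_{k-1}=\lceil c_0C^4N_k^9\rceil\quad(k=m,\dots,2).
\]
Then $N_1$ is bounded by a polynomial in $C$. It thus suffices to derive a contradiction from $N\ge(s+1)N_1$.

Let $n_h$ be independent and uniform on $[1:N_{|T_h|}]$. Consider the list with $n_h$ copies of $T_h$ for each $h<i$, with $b$ copies of $T_i$, and with $\varnothing$ elsewhere, arranged in uniformly random order. Let $f_i(b)$ be the probability that it is accepted. We claim that for $T_i\notin\teams$, $k=|T_i|$ and $0\le b<N_k$,
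\begin{equation}\label{eq:step}
|f_i(b+1)-f_i(b)|\le\beta_k:=\frac1{4sN_k}.
\end{equation}
Given the claim, $f_{i+1}(0)=\E f_i(n_i)$ differs from $f_i(0)$ by at most $1/(4s)$. For the first $i$ with $T_i\notin\teams$, the list defining $f_i(0)$ is negative, so $f_i(0)\le1/3$. Hence $f_s(1)\le1/3+1/4<2/3$. But the list defining $f_s(1)$ is positive, which is the required contradiction.

It remains to prove \eqref{eq:step}. Suppose that it fails. Note that $k\ge2$, and set $n'=\lfloor\beta_kN_{k-1}/4\rfloor$. Take a disjointness instance $(\mathcal W_a)_{a\in T_i}$ on $[1:n']$, with at most one common element. Form the entries $\{a\in T_i:j\in\mathcal W_a\}$ for $j\le n'$. Publicly append $n_h$ copies of $T_h$ for each $h<i$ and $b$ copies of $T_i$. Pad with $\varnothing$ to length $N$, and permute at random.

Since $\teams$ is closed under subsets and $T_i\notin\teams$, every team omits some $a\in T_i$. Player $a$ sees everything that this team sees. So the players can simulate the protocol.

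The instance contributes one copy of $T_i$ if the sets have a common element, and none otherwise. Its other nonempty entries are proper subsets of $T_i$. Each of these precedes $T_i$, and its appended count is uniform on an interval of at least $N_{k-1}$ integers. Shifting these counts by at most $n'$ in total changes their joint law by at most $n'/N_{k-1}\le\beta_k/4$ in total variation. Given the counts, the permuted list is uniform. The acceptance probability is therefore within $\beta_k/4$ of $f_i(b+1)$ or of $f_i(b)$, according to whether there is a common element.

Thus $O(\beta_k^{-2})$ repetitions solve the instance, using $O(CN_k^2)$ bits. But $n'\ge c_0C^4N_k^8/(32s)$, so it needs $\Omega(c_0^{1/4}CN_k^2)$ bits. The implicit constants depend only on $m$, so this is impossible for large $c_0$.\qed

\section{Appendix to \S\ref{sec:form}}

\subsection{Proof of Theorem \ref{thm:sc}(a)}

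Say that an action \emph{misses} if it errs or rejects.

\noindent\textbf{The one-sided rule.} An additive function is a linear function of $\phi(v)$, so we may regard each $s_{k,k'}$ as a linear function on $\mathbb R^D$. Put
\[
\sigma_k=\min\Big(1,\min_{k'\ne k}s_{k,k'}\Big),\qquad \zeta=\max\Big(1,\sum_k(\sigma_k)_+\Big).
\]
At $u\in\mathcal D$, the rule predicts $k$ with probability $(\sigma_k)_+/\zeta$, and otherwise rejects. On label $y$, it errs with probability at most
\[
\Psi_1(u,y)=\sum_{k\ne y}(s_{k,y})_+ .
\]
It misses with probability at most $1-\sigma_y+(\zeta-1)$. This is at most $\Psi_2=1-\sigma_y+\Psi_1$, because $\sigma_y\le1$. For a clean certificate we use instead the upper bound $\Psi_2=1-\sigma_y+(\sum_k(s_k)_+-1)_+$.

Both $\Psi_1$ and $\Psi_2$ are nonnegative and convex. In this proof, let $H\ge1$ bound their Lipschitz constants and their values on $\mathcal D$. For $v\in\Omega$, the certificate inequalities give
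\begin{equation}\label{eq:cert}
\Psi_1(\phi(v),y)\le B\,\err(g(v),y),\qquad\Psi_2(\phi(v),y)\le B\,\err(g(v),y)+\kappa\,\rej(g(v)),
\end{equation}
with $B=H$ in general and $B=1$ in the clean case.

\noindent\textbf{Soundness.} Take an uninformative law, under which $g(V)$ has error $e$ and rejection rate $\rho$. The vector $u=\E[\phi(V)\mid Y]$ is constant. By Jensen's inequality and \eqref{eq:cert}, the rule at $u$ errs with probability at most $Be$, and misses with probability at most $Be+\kappa\rho$. Now turn a growing fraction of its rejections into the prediction $1$, which does not increase the miss probability. Stop when the error reaches $Be$ or no rejections remain. The rejection rate is then at most $\kappa\rho$.

\noindent\textbf{Creating a margin.} For the learner, modify the rule by deleting the actions with probability below $\mu=\eta/(2K+2)$, and renormalising. The remaining probabilities grow by a factor of at most $1+\eta$. If an erring action survives, then $\Psi_1\ge\mu$. In that case $\Psi_1\le(1+\eta)(\Psi_1-\tau)$ for $\tau=\eta\mu/2$. The same applies to misses and $\Psi_2$. So the modified rule errs and misses with probabilities at most $(1+\eta)^2(\Psi_1-\tau)_+$ and $(1+\eta)^2(\Psi_2-\tau)_+$. The following bound, proved at the end of this subsection, then applies.

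\begin{mylem}\label{lem:margin}
Let $\Psi$ be $H$-Lipschitz with values in $[0,H]$ on $\mathcal D$. With probability at least $1-\delta$, every mixture $u$ satisfies
\[
\E(\Psi(u)-\tau)_+\le(1+\eta)\En\Psi(u)+\poly(D,H,1/\tau,1/\eta)\,\frac{d\log^2(2n)+\log(1/\delta)}n .
\]
\end{mylem}

\noindent\textbf{Training.} Fix an admissible $c$ with error at most $\varepsilon$ and rejection rate at most $\rho(\varepsilon)+\eta\varepsilon/\kappa$. At the stated sample size, the additive term in Lemma~\ref{lem:margin} is at most $\eta\varepsilon$. Also, \eqref{eq:cert} and Chernoff's bound give, with probability at least $1-\delta$,
\[
\En\Psi_1(c)\le(1+\eta)B\varepsilon,\qquad\En\Psi_2(c)\le(1+\eta)\big(B\varepsilon+\kappa\rho(\varepsilon)+\eta\varepsilon\big).
\]
Apply Lemma~\ref{lem:opt}, with accuracy $\eta\varepsilon$, to $\theta\Psi_1+(1-\theta)\Psi_2$ for each $\theta$ in a grid on $[0,1]$ of spacing at most $\eta\varepsilon/H$. By the minimax theorem, some weighting of the solutions has average empirical losses at most $\En\Psi_i(c)+3\eta\varepsilon$ for both $i=1,2$. Choose the weighting with the smallest second loss among those whose first loss is at most $(1+4\eta)B\varepsilon$. Let $u$ be the corresponding average of the solutions. By convexity, its empirical losses are no larger than the weighted ones.

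By Lemma~\ref{lem:margin}, there is an absolute constant $c_1$ such that the modified rule at $u(X)$ has error at most $\varepsilon_1:=(1+c_1\eta)B\varepsilon$, and miss probability at most $\varepsilon_1+(1+c_1\eta)\kappa\rho(\varepsilon)$.

\noindent\textbf{Spending the remaining error.} Turn each rejection into the prediction $1$ with probability $\alpha$. Let $e(\alpha)$ be the resulting error. Let $\hat e(\alpha)$ be the average error probability on $O(\log(2/\delta)/(\eta^2\varepsilon))$ fresh points. With probability $1-\delta$, Bernstein's inequality gives $|\hat e-e|\le\eta(e+\varepsilon_1)/2$ at $\alpha=0$ and $\alpha=1$. Both functions are affine, so this holds for all $\alpha$.

Choose the largest $\alpha\in[0,1]$ with $\hat e(\alpha)\le(1+\eta)\varepsilon_1$, noting that $\alpha=0$ qualifies. Then $e(\alpha)\le(1+4\eta)\varepsilon_1$. If $\alpha=1$, nothing is rejected. Otherwise $\hat e(\alpha)=(1+\eta)\varepsilon_1$, which forces $e(\alpha)\ge\varepsilon_1$. The miss probability has not grown, so the rejection rate is at most $(1+c_1\eta)\kappa\rho(\varepsilon)$. Rescaling $\eta$ and $\delta$ completes the proof.\qed

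\begin{proof}[Proof of Lemma \ref{lem:margin}]
We use the sparsification argument of \cite{SFBL98}. Replace each team's distribution by the empirical law of $T'=O(H^2D\tau^{-2}\log(2Dn))$ independent draws, and call the result $\tilde u$. By Hoeffding's inequality, at each $x$ we have $\|\tilde u(x)-u(x)\|\le\tau/(2H)$ with probability at least $1-1/n$. On this event, $G_{\tilde u}=(\Psi(\tilde u)-\tau/2)_+$ lies between $(\Psi(u)-\tau)_+$ and $\Psi(u)$. So, pointwise,
\begin{equation}\label{eq:sparse}
(\Psi(u)-\tau)_+-H/n\le\E_{\tilde u}G_{\tilde u}\le\Psi(u)+H/n .
\end{equation}
As $\tilde u$ ranges over all such averages and $a$ over $[0,H]$, the sets $\{G_{\tilde u}>a\}$ have at most $\Gamma=(2n+1)^{T'Dmd+1}$ traces on $2n$ points. By the relative VC inequality \cite{BBL05}, with probability $1-\delta$ each has probability at most $1+\eta$ times its empirical frequency, plus $O(\log(\Gamma/\delta)/(\eta n))$. Integrate over $a$, average over $\tilde u$, and apply \eqref{eq:sparse}.
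\end{proof}

\subsection{Proof of Theorem \ref{thm:sc}(b)}

Let $\Omega_k=\{v\in\Omega:g(v)\in\{k,\bot\}\}$. For some $k\ne k'$, no additive $s$ satisfies both $s\ge1-\kappa\indi\{g=\bot\}$ on $\Omega_k$ and $s\le0$ on $\Omega_{k'}$. By Farkas' lemma, there are nonnegative measures $q$ on $\Omega_k$ and $q'$ on $\Omega_{k'}$ with the same team marginals, and with $\sum_vq(v)(1-\kappa\indi\{g(v)=\bot\})>0$. They have the same positive mass, so we normalise them to be laws. Then $q(g=\bot)<1/\kappa$.

Choose $\xi\in(0,1/2)$ with $q(g=\bot)+\xi<1/\kappa$. Then choose $\alpha\in(\kappa\rho,1)$ so close to $\kappa\rho$ that $\alpha(q(g=\bot)+\xi)<\rho$. Define $Q$ as follows.
\begin{itemize}[nosep]
\item With probability $1-\alpha$, let $Z=0$ and $Y=k$, and let $V$ be a fixed point with $g(V)=k$. Such a point exists because $q(g=\bot)<1$.
\item Otherwise let $Z=1$. With probability $1-\xi$ take $Y=k$ and $V\sim q$, and with probability $\xi$ take $Y=k'$ and $V\sim q'$.
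\end{itemize}
Given $Z$, this law is uninformative. The decoder never errs, and it rejects with probability less than $\rho$. On $\{Z=1\}$, every fixed prediction errs with probability at least $\xi$. Hence $\lambda=\err+\xi\,\rej$ has $\lambda^*\ge\xi\alpha$. Set $\nu=\beta=\xi(\alpha-\kappa\rho)/2$. A learner as in the statement has $\E\lambda\le\nu+\xi\kappa\rho\le\lambda^*-\beta$. Lemma~\ref{lem:plant} applies with $L=(\err(g(v),y),\rej(g(v)))$ and $\mathbf t=(0,\rho)$.\qed

\subsection{Proof of Proposition \ref{prop:three}}

Each listed $s_k$ equals $\indi\{g=k\}$ on accepted points. On rejected points the three functions lie in $\{0\}$, $[-1,0]$ and $[2-K,0]$ respectively. This gives the upper bounds in the table, and settles disjoint sets.

\emph{Gating.} Let $s=s_{1,2}$ belong to a certificate of value $\kappa$. Additivity in $(\gamma,\pi)$ gives
\[
1+(1-\kappa)\le s(1,1)+s(0,2)=s(1,2)+s(0,1)\le0,
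\]
so $\kappa\ge2$.

\emph{Confidence sets, lower bounds.} Fix $v_1=1$ and let $f=1-s_{1,2}$. This is a polynomial of degree at most $r$ in $v_2,\dots,v_K$. It has $f(0)=-a$ for some $a\ge0$, and $1\le f\le\kappa$ elsewhere on the cube. If $r=1$, each linear coefficient is at least $1+a$, so $\kappa\ge f(1,\dots,1)\ge-a+(K-1)(1+a)\ge K-1$.

In general, symmetrising $f$ gives a univariate polynomial of degree at most $r$. Its values at $0,1,\dots,K-1$ lie in $[-a,\kappa]$, and its derivative is at least $1+a$ somewhere in $[0,1]$. A polynomial whose values at $0,\dots,K-1$ lie in an interval of length $b$, and whose derivative reaches $b'$ in $[0,K-1]$, has squared degree at least $b'(K-1)/(b+b')$ \cite{NS94}. Since $\kappa\ge1$,
\[
r^2\ge\frac{(1+a)(K-1)}{1+2a+\kappa}\ge\frac{K-1}{1+\kappa}.
\]

\emph{Confidence sets, upper bound.} For odd $r$, write the Chebyshev polynomial of degree $r$ as $T_r(x)=xP(x^2)$. All roots of $P$ are positive, and $|P(0)|=r$. So $P_0=P(-1/(K-2))$ has $|P_0|\ge r$. With $t=\sum_{i\ne k}v_i$, define
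\[
s_k=(1-t)\,P\Big(\frac{t-1}{K-2}\Big)^2\Big/P_0^2 .
\]
This has degree at most $r$, and so is additive. It equals $1$ at $t=0$ and $0$ at $t=1$, so it agrees with $\indi\{g=k\}$ on accepted points. On rejected points, $t-1=(K-2)x^2$ for some $x\in[0,1]$. There $s_k=-(K-2)T_r(x)^2/P_0^2$, which lies in $[-(K-2)/r^2,0]$.\qed

\subsection{Proofs of Corollary \ref{cor:degree} and Proposition \ref{prop:posthoc}}

\begin{proof}[Proof of Corollary \ref{cor:degree}]
Here $\Omega=\{0,1\}^m$, $\ell=\indi\{\hat y\ne y\}$ and $L=\indi\{g(v)\ne y\}+\beta$. Let $e=\min_{\deg p\le r}\|g-p\|_\infty$. By linear programming duality, $2e$ is the largest value of $\E_{q^1}g-\E_{q^0}g$ over pairs of laws with the same marginals on all sets of at most $r$ coordinates \cite{BIVW16}. Take an uninformative law whose rarer label has probability $\alpha\le1/2$. The best action independent of $Y$ has error $\alpha$. The error of $g(V)$ is at least $\alpha(1-2e)\ge\alpha-e$. Equality holds for $\alpha=1/2$ and an extremal pair.
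\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:posthoc}]
Rescale the losses as in \S\ref{sec:method}. Let $q^{r,y}$ be the law of $c(X)$ given $R=r$ and $Y=y$, and let $q^r$ be its law given $R=r$. Multicalibration gives $\E\|\phi(q^{R,Y})-\phi(q^R)\|\le|\teams|\tau$. Using \eqref{eq:hoffman}, replace each $q^{r,y}$ by a law on $\Omega$ with team marginals $\phi(q^r)$. This changes each coordinate of $\E L$ by at most $H|\teams|\tau$, and leaves the law of $(R,Y)$ unchanged. The new law is uninformative given each $R=r$. Soundness supplies a random action for each $r$, and averaging over $R$ gives the claim.
\end{proof}

\end{document}
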